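\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Redundancy of Optimal Scattering Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scattering layer is a unitary operator from $\R^N$ to $\C^M$ followed by a
modulus. It is learned by minimizing the variance that it removes. We compute
the worst-case cost of limiting its width $M$. For an input of unit variance,
the square root of the optimal loss is within $\sqrt{N/M}$ of its value at
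unlimited width. We prove that this rate cannot be improved for
$N\le M\le cN^2/\log^2N$. There are sets of at most $4N$ examples on which every
layer of width $M$ loses a fraction of order $N/M$ of the variance, whereas
one percent more filters divide the loss by a factor of order at least
$(N^2/(M\log^2N))^{1/3}$. Reaching the optimal loss within any fixed factor
thus requires a width which is quadratic in $N$, up to logarithms.
\end{abstract}

\section{Introduction}

Learned sparse representations usually have more coefficients than the signal
has dimensions. In a deep network these redundancy factors multiply from one
layer to the next, so one would like to know how small they can be.

Mallat and Waldspurger \cite{MW} proposed a model in which this question is
precise. Each layer centers its input, applies a unitary operator, and takes a
complex modulus. The operator is chosen to preserve as much variance as
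possible, which makes its coefficients sparse. They point out that redundancy
helps sparsity, but do not quantify this effect. Much of the later theory
concerns convolutional filter banks, and studies their energy propagation
\cite{Wald,FG,Getter} or their separation capacity \cite{HB}. The closest result
that we know on the width comes from matrix factorization, where
Carath\'eodory's theorem shows that quadratically many terms reach the optimum
\cite{BORWZ}. It leaves open the possibility that a moderate redundancy is
always nearly as good.

This paper rules out that possibility and gives the exact order of the
worst-case error. Section \ref{sec:width} shows that any layer can be reduced to
width $M$ with an error of at most $\sqrt{N/M}$. Section \ref{sec:lower}
contains the main result, a matching lower bound up to a nearly quadratic width.
In the examples constructed, almost all the benefit of further redundancy
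arrives at once, at a width that can be prescribed. Section \ref{sec:matrix}
deduces that the Carath\'eodory bound for $\bf l^1$ matrix factorizations is
nearly optimal, even for approximate minimizers. All proofs are in the
appendices.

{\bf Notation:}
The modulus $|x|$ is taken coordinate by coordinate. We write $\|\cdot\|$ for
Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and
$\lb T,Z\rb=\tr(T^TZ)$ for real matrices. The letters $c$ and $C$ denote positive
absolute constants, which may change at each occurrence.

\section{Width of a Scattering Layer}
\label{sec:width}

A layer of width $M$ is a real-linear map $W:\R^N\to\C^M$ such that
$\|Wx\|=\|x\|$ for all $x\in\R^N$. As in \cite{MW}, we call it unitary. It exists
when $M\ge N/2$. Starting from a square integrable random vector $X_0=X$, a
scattering network computes
\[
X_{m+1}=|W_{m+1}(X_m-E(X_m))|~.
\]
The variance $E(\|X_m-E(X_m)\|^2)$ drops by exactly $\|E(X_{m+1})\|^2$ at this
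step. The unsupervised learning of \cite{MW} minimizes these losses, one layer at
a time. For a centered $X$ in $\R^N$ we therefore study
\[
J(W)=\|E(|WX|)\|^2,\qquad
J_M(X)=\min_{W\text{ of width }M}J(W),\qquad
J_\infty(X)=\inf_M J_M(X)~.
\]
Since rows may be zero, $J_M$ is non-increasing in $M$.

The real and imaginary parts of the rows of $W$ are $2M$ real vectors $\psi_n$.
Jensen's inequality gives $(E|a|)^2+(E|b|)^2\le(E|a+ib|)^2$ for real random
variables $a,b$, so
\begin{equation}
\label{real}
\sum_{n\le2M}\psi_n\psi_n^T=Id
\qquad\text{and}\qquad
\sum_{n\le2M}\big(E|\lb X,\psi_n\rb|\big)^2\le J(W)~.
\end{equation}
In particular, $J_\infty$ is unchanged if we only allow real layers. The next
theorem bounds the cost of a finite width. It is proved in Appendix
\ref{app:upper}.

\begin{theorem}
\label{th:upper}
For every centered square integrable $X$ in $\R^N$ and every $M\ge N$,
\begin{equation}
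\label{upper}
\sqrt{J_M(X)}\le\sqrt{J_\infty(X)}+\sqrt{\frac NM}\,E(\|X\|)
\le\Big(1+\frac N{\sqrt M}\Big)\sqrt{J_\infty(X)}~.
\end{equation}
\end{theorem}

The proof samples $M$ rows of a nearly optimal layer, following Maurey's empirical
method \cite{Pisier}. On average the sampling does not change the loss. The error
term comes entirely from the correction which makes the sampled operator
unitary again. This correction is in general a dense matrix, which adds a small
non-sparse component to every coefficient. One might hope to avoid it by
choosing the rows more carefully.

\section{Irreducible Redundancy}
\label{sec:lower}

The main theorem shows that no choice of rows avoids this error. Its proof occupies
Appendices \ref{app:lower} and \ref{app:sub}.

\begin{theorem}
\label{th:lower}
For each $0<\eps\le1$ there are $c_\eps,C_\eps>0$ with the following property.
Let $N\ge2$ and $N/2\le M\le c_\eps N^2/\log^2N$, and set
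\[
M'=\lceil(1+\eps)M\rceil,\qquad \tau=\Big(\frac{M\log^2N}{N^2}\Big)^{1/3}.
\]
There is a centered random vector $X$ in $\R^N$ with $E(\|X\|^2)=1$ such that
\begin{equation}
\label{lower}
J_M(X)\ge c_\eps\,\frac NM
\qquad\text{and}\qquad
J_{M'}(X)\le C_\eps\,\tau\,\frac NM~.
\end{equation}
Moreover, there is a network whose layers all have width $M'$ and which satisfies
$\|E(X_m)\|^2\le C_\eps\tau N/M$ for all $m\ge1$. One can choose $X$ to be a
mixture of centered Gaussian vectors, or to be uniform over a list of at most
$4N$ examples.
\end{theorem}

Take $\eps=1$ and $\tau$ smaller than a suitable constant. The two theorems then
give the worst-case error up to a constant factor:
\begin{equation}
\label{sharp}
c\sqrt{\frac NM}\le
\sup_{E(\|X\|^2)=1}\Big(\sqrt{J_M(X)}-\sqrt{J_\infty(X)}\Big)\le\sqrt{\frac NM}
\qquad\text{for }N\le M\le\frac{cN^2}{\log^2N}~.
\end{equation}
They also locate the width needed for a relative accuracy. Fix $\gamma\ge4$, and let
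$M_\gamma$ be the smallest width such that $J_M(X)\le\gamma J_\infty(X)$ for all
$X$ in $\R^N$. For $N$ large enough,
\begin{equation}
\label{quadratic}
\frac{cN^2}{\gamma^3\log^2N}\le M_\gamma\le\Big\lceil\frac{4N^2}\gamma\Big\rceil~.
\end{equation}
A nearly optimal layer may thus need far more filters than there are training
examples.

Suppose now that the redundancy $M/N$ is fixed and that $N$ grows. Every layer of
width $M$ removes a constant fraction of the variance of $X$, as it would for
Gaussian white noise. A network which is one percent wider keeps a fraction
$1-o(1)$ of this variance through $o(N^{1/3}/\log^{2/3}N)$ layers. A poor optimum
at one width is therefore no evidence against a very sparse representation at a
slightly larger width.

The quadratic width in (\ref{quadratic}) is due to exact unitarity. The operator
$\Phi$ sampled in Appendix \ref{app:upper} satisfies
$E\|\Phi^T\Phi-Id\|\le C\sqrt{N\log N/M}$ for $M\ge CN\log N$, by Rudelson's
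inequality \cite{Rudelson}. With $C\delta^{-2}N\log N$ rows, Markov's inequality
then gives an operator which preserves the energy within a factor $1\pm\delta$,
and has $\|E(|\Phi X|)\|^2\le3J_\infty(X)$.

The first layer of the wider network pairs real coefficients into complex ones,
like the pooling operators of \cite{MW}. If one requires $W^*W=Id$ as an identity
of complex matrices, then this pairing is omitted and $M'$ becomes $2M'$. Theorem
\ref{th:upper}, the lower bound on $J_M$, and (\ref{sharp}) and
(\ref{quadratic}) are unchanged.

The example is built from a random matrix $U$ with $2M'$ sparse columns. A layer
of width $M$ with a small loss would write $UU^T$ as a sum of only $2M$ rank-one
terms, with nearly sparse factors. We first show that these factors must, on
average, be close to short linear combinations of the columns of $U$. This step
uses a test matrix whose small submatrices have a controlled norm, as do
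Bandeira, Mixon and Steinerberger \cite{BMS}. A single linear test cannot
detect the number of terms, so a second step is needed. For a fixed list of
combinations, the directions that it misses define a new test matrix. We show
that this list fits $U$ with a probability so small that all lists can be
excluded at once. The balance between a small probability and the size of a net
is in the spirit of Gluskin's method \cite{Gluskin}.

\section{Sparse Matrix Factorizations}
\label{sec:matrix}

Learning a layer from $P$ examples amounts to factorizing their Gram matrix. For a
positive semidefinite matrix $K$ of size $P$ and for $M\ge P$, let
\[
\gamma_M(K)=\min\Big\{\sum_{n\le M}\|w_n\|_1^2~:~w_n\in\C^P,\
K=\sum_{n\le M}w_nw_n^*\Big\},\qquad
\gamma_+(K)=\inf_M\gamma_M(K)~.
\]
The functional $\gamma_+$ arises in a problem of Feichtinger, Heil and Larson
\cite{BJ}. It can exceed the entrywise $\bf l^1$ norm of $K$ by a factor $c\sqrt P$
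\cite{BMS}, a bound which does not involve the number of terms. Balan, Okoudjou,
Rawson, Wang and Zhang \cite[Theorem 2.9]{BORWZ} prove that $P^2+1$ terms attain
$\gamma_+$, and remark that $P$ terms should not be expected to do so. When the
factors must have small supports, their number is bounded from below by covering
arguments \cite{JMP}. An $\bf l^1$ cost allows factors with full support, and
we obtain a lower bound in this setting.

\begin{corollary}
\label{cor}
If $2\le P\le M\le cP^2/\log^2P$, then there is a real positive semidefinite
matrix $K\ne0$ of size $P$ such that
\[
\gamma_M(K)\ge c\Big(\frac{P^2}{M\log^2P}\Big)^{1/3}\gamma_+(K)~.
\]
\end{corollary}

Appendix \ref{app:cor} gives the proof. The bound $P^2+1$ is thus optimal up to a
factor of order $\log^2P$, even if one accepts any fixed multiple of the optimal
cost. For $M=P$, there is a single matrix on which all square factorizations,
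including the spectral one and every pivoted Cholesky factorization, miss the
optimum by a factor $cP^{1/3}/\log^{2/3}P$.

\section{Conclusion}

A scattering layer of width $M$ approaches the unrestricted optimum at the
worst-case rate $\sqrt{N/M}$, and no optimization algorithm can improve this rate.
Exact unitarity can force a nearly quadratic width, even with a linear number of
examples. Two quantities are not determined here. We do not know whether the
logarithm in (\ref{quadratic}) is needed. The largest ratio $J_M/J_\infty$ is only
shown to lie between the powers $1/3$ and $1$ of $N^2/M$, up to constants and
logarithms.

\appendix

\section{Proof of Theorem \protect\ref{th:upper}}
\label{app:upper}

Let $W$ be any layer, and let $\psi_n$ be the non-zero vectors in (\ref{real}).
Then $\sum_n\|\psi_n\|^2=N$. Let $\phi$ be equal to $\sqrt N\psi_n/\|\psi_n\|$ with
probability $\|\psi_n\|^2/N$. Let $\Phi$ be a matrix whose $M$ rows are
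independent copies of $\phi/\sqrt M$, and write $E_\Phi$ for the expectation over
these rows. Since $\phi\phi^T$ has mean $Id$ and $\|\phi\|^2=N$, the matrix
$S=\Phi^T\Phi$ satisfies
\[
E_\Phi\big((S-Id)^2\big)=\frac{N-1}M\,Id~.
\]
We also have
\[
E_\Phi\big(\|E(|\Phi X|)\|^2\big)=\sum_n\big(E|\lb X,\psi_n\rb|\big)^2\le J(W)~.
\]
As $M\ge N$, there is a polar decomposition $\Phi=W'S^{1/2}$ in which $W'$ is a real
layer of width $M$. The inequality $|\sqrt\lambda-1|\le|\lambda-1|$ for
$\lambda\ge0$ gives $\|(\Phi-W')x\|\le\|(S-Id)x\|$, and hence
\[
\sqrt{J_M(X)}\le\|E(|W'X|)\|\le\|E(|\Phi X|)\|+E(\|(S-Id)X\|)~.
\]
Averaging over $\Phi$ bounds the right-hand side by
$\sqrt{J(W)}+\sqrt{N/M}\,E(\|X\|)$. The infimum over $W$ gives the first
inequality of (\ref{upper}).

Let $X'$ be an independent copy of $X$, and let $\Sigma=E(XX^T/\|X\|)$, with $0/0=0$.
Expanding $\lb X,X'\rb$ in the frame $\{\psi_n\}$ gives
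\[
J(W)\ge E|\lb X,X'\rb|\ge E\Big(\frac{\lb X,X'\rb^2}{\|X\|\|X'\|}\Big)
=\|\Sigma\|_F^2\ge\frac{(\tr\Sigma)^2}N=\frac{(E\|X\|)^2}N~.
\]
Thus $E(\|X\|)\le\sqrt{NJ_\infty(X)}$, which is the second inequality.

\section{Proof of Theorem \protect\ref{th:lower}}
\label{app:lower}

We use the following standard results.
\begin{itemize}
\item Chernoff's bound \cite{BLM}. If $Z$ is a sum of independent variables with
values in $[0,1]$ and $\mu\ge E(Z)$, then $\Pr(Z\ge2\mu)\le e^{-\mu/3}$.
\item Gaussian concentration \cite{BLM}. A $\sigma$-Lipschitz function of a
standard Gaussian vector exceeds its mean by more than $\sigma\sqrt{2u}$ with
probability at most $e^{-u}$.
\item Gaussian singular values \cite{DS}. If $j\le d$, the singular values of a
$d\times j$ matrix with independent ${\cal N}(0,1/d)$ entries are all within
$\sqrt{j/d}+u$ of $1$, with probability at least $1-2e^{-du^2/2}$.
\item Kashin's theorem \cite{Kashin}. There is a linear isometry
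$V:\R^d\to\R^{2d}$ such that $\|Vx\|_1\ge c\sqrt d\,\|x\|$ for all $x$.
\item Concentration in product spaces. If two events ${\cal A},{\cal B}$ in a
product of $f$ probability spaces are at Hamming distance at least $\Delta$, then
\begin{equation}
\label{hamming}
\Pr({\cal A})\Pr({\cal B})\le e^{-\Delta^2/f}~.
\end{equation}
This follows by applying both tails of the bounded differences inequality
\cite{McD} to the distance from $\cal A$.
\end{itemize}

\paragraph{Parameters.}
We first choose $0<\eta\le1/10$ small in terms of $\eps$, then $\Lambda$ large in terms
of $\eps$ and $\eta$, and finally $c_\eps$ small. The constants $c$ and $C$ depend on
none of these. Set
\[
L=2M',\qquad
j=\Big\lfloor\Big(\frac{\eta N^2}{64\Lambda^2L\log^2N}\Big)^{1/3}\Big\rfloor,\qquad
d=\lceil\Lambda j\log N\rceil,\qquad
q=\Big\lfloor\frac N{2d^2}\Big\rfloor,
\]
\[
\nu=qd^2,\qquad r=L/\nu,\qquad s=\lfloor\eta jd/2\rfloor,\qquad t=2jd~.
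\]
We have $N\le L\le4M$ and $L-2M\ge\eps L/2$. If $c_\eps$ is small, then the hypothesis
on $M$ forces $N$ to be as large as we need, and gives $j\ge1$ and $L\le N^2$. The
definitions imply
\[
\frac{\eta N^2}{512L}\le jd^2\le\frac{\eta N^2}{16L}\le\frac N{16}~.
\]
Since $rj/q=Ljd^2/\nu^2$, we get
\begin{equation}
\label{param}
\frac N4\le\nu\le\frac N2,\qquad r\ge2,\qquad
\frac\eta{128}\le\frac{rj}q\le\eta,\qquad s\ge\frac{\eta jd}4,\qquad t\le qd<N~.
\end{equation}

\paragraph{The random matrix.}
Divide $\R^\nu$ into $qd$ blocks of dimension $d$, indexed by the pairs $(k,p)$ with
$k\le d$ and $p\le q$. For each $a\le L$ and $k\le d$, draw $h_{a,k}$ uniformly in
$\{1,\dots,q\}$ and $g_{a,k}\sim{\cal N}(0,Id/d)$ in $\R^d$, all independently. Let
$\alpha_a\in\R^\nu$ be equal to $d^{-1/2}g_{a,k}$ on the block $(k,h_{a,k})$ for each
$k$, and to zero elsewhere. It is symmetric, and $E(\alpha_a\alpha_a^T)=Id/\nu$. This
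is the block construction of Kane and Nelson \cite{KN}, with Gaussian vectors in
place of signs.

Let $A$ be the matrix with columns $\alpha_a$, and let $B$ be an independent copy with
columns $\beta_a$. Define
\[
U=\begin{pmatrix}A\\B\end{pmatrix}\in\R^{2\nu\times L}~.
\]
We write $\|v\|_{1,2}$ for the sum of the Euclidean norms of the blocks of $v$. A
vector of $\R^L$ is called $j$-sparse if it has at most $j$ non-zero entries.
Consider three properties.
\begin{itemize}
\item[(R1)] For all $k$ and all $j$-sparse $z$,
\[
(1-\eta)\|z\|^2\le\Big\|\sum_az(a)g_{a,k}\Big\|^2\le(1+\eta)\|z\|^2~,
\]
and the same holds for the Gaussian vectors of $B$.
\item[(R2)] If $a\ne b$, then $h_{a,k}=h_{b,k}$ for at most $\eta d/j$ values of $k$.
\item[(R3)] $\|AB^T\|_F^2\ge(1-3\eta)L$.
\end{itemize}
Applying (R1) inside each block and summing shows that $\|Az\|^2$ and $\|Bz\|^2$ lie
between $(1-\eta)\|z\|^2$ and $(1+\eta)\|z\|^2$ for all $j$-sparse $z$.

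By the singular value bound, (R1) fails with probability at most
$4dL^je^{-c\eta^2d}$. The number of coincidences in (R2) has mean
$d/q\le\eta d/(2j)$, so (R2) fails with probability at most $L^2e^{-\eta d/(6j)}$.
Both probabilities are at most $N^{-20}$ when $\Lambda$ is large. For (R3), write
\[
\|AB^T\|_F^2=\sum_a\|\alpha_a\|^2\|\beta_a\|^2
+2\sum_{a<b}\lb\alpha_a,\alpha_b\rb\lb\beta_a,\beta_b\rb~.
\]
Under (R1) the first sum is at least $(1-2\eta)L$. By symmetry the terms of the second
sum are centered and uncorrelated, and each has variance $\nu^{-2}$. Chebyshev's
inequality shows that (R1) holds and (R3) fails with probability at most
$2/(\eta\nu)^2$.

\begin{proposition}
\label{prop}
There is a realization of $U$ satisfying {\rm(R1)} such that, for real vectors $v_n$,
\[
r^{-1}UU^T=\sum_{n\le2M}v_nv_n^T
\qquad\Longrightarrow\qquad
\sum_{n\le2M}\|v_n\|_{1,2}^2>\eta s\nu~.
\]
\end{proposition}

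\paragraph{The proposition implies the theorem.}
Fix such a $U$, and let $U_i\in\R^{d\times L}$ denote its $2qd$ blocks of rows. Let
$\omega$ be a symmetric random vector in $\R^d$ with covariance $Id$, such that
$E|\lb\omega,x\rb|\ge c\|x\|$ for all $x$. Draw $i$ uniformly and independently of
$\omega$, and set
\[
X=\sqrt{qd/L}\;U_i^T\omega~.
\]
If $\omega$ is standard Gaussian, then $X$ is a Gaussian mixture. We may also take
$\omega$ to be $\pm\sqrt{2d}$ times a uniformly chosen row of Kashin's matrix $V$, with
a random sign. Then $X$ is uniform over a list of $8\nu\le4N$ examples.

In both cases $X$ is centered, and $E(\|X\|^2)=\|U\|_F^2/(2L)$ lies in
$[1-\eta,1+\eta]$. Normalizing it to $1$ only changes the constants. The row space of
$U$ has dimension at most $2\nu\le N\le L$. We choose a subspace of $\R^L$ of dimension
$N$ which contains it, and identify this subspace isometrically with $\R^N$.

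Given a layer $W$ of width $M$, take the vectors $\psi_n$ of (\ref{real}) and let
$v_n=r^{-1/2}U\psi_n$. Then $\sum_nv_nv_n^T=r^{-1}UU^T$, and
\[
E|\lb X,\psi_n\rb|\ge c\sqrt{\frac{qd}L}\,\frac{\|U\psi_n\|_{1,2}}{2qd}
=\frac{c\,\|v_n\|_{1,2}}{2\sqrt{\nu qd}}~.
\]
Proposition \ref{prop} and (\ref{param}) give
\[
J(W)\ge\frac{c\,\eta s}{qd}\ge\frac{c\,\eta^2j}q\ge\frac{c\,\eta^3}r
\ge c\,\eta^3\frac NM~.
\]

For the wider network, let $W_1$ be the inclusion of our subspace in
$\R^L=\C^{M'}$, and let $W_m$ be the identity of $\R^{M'}$ for $m\ge2$. Each column of
$U$ meets $2d$ of the $2qd$ blocks. Each coordinate of $W_1X$ therefore vanishes outside
an event $\Omega$ of probability at most $2/q$. For $m\ge1$, the same coordinate of
$X_m$ is constant outside $\Omega$. If a centered variable $Z$ is constant outside
$\Omega$, then
\[
E|Z|=E(|Z|1_\Omega)+|E(Z1_\Omega)|\le2\sqrt{\Pr(\Omega)\,E(|Z|^2)}~.
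\]
Summing the squares over coordinates gives $\|E(X_m)\|^2\le8q^{-1}E(\|X\|^2)$ for all
$m\ge1$. Finally $q^{-1}\le(rj)^{-1}\le C_\eps\tau N/M$, which proves the theorem.

\paragraph{Norms adapted to sparse vectors.}
It remains to prove Proposition \ref{prop}. For a $\nu\times\nu$ matrix $T$, let
$\|T\|_t$ be the largest operator norm of a submatrix made of at most $t$ blocks of rows
and $t$ blocks of columns. The dual norm is
\[
\|Z\|_t^*=\sup\{\lb T,Z\rb:\|T\|_t\le1\}~.
\]
For $x\in\R^\nu$, let $\|x\|_*$ be the infimum of $\sum_l\|x_l\|$ over the
decompositions $x=\sum_lx_l$ in which each $x_l$ is supported in at most $t$ blocks.
Then $\|xy^T\|_t^*\le\|x\|_*\|y\|_*$, and $\|x\|_*=\|x\|$ if $x$ is supported in at most
$t$ blocks. Suppose that
\[
\sum_n\big(\|x_n\|_*^2+\|y_n\|_*^2\big)\le9\nu
\quad\text{and}\quad
\sum_n\big(\|x_n-x'_n\|_*^2+\|y_n-y'_n\|_*^2\big)\le\delta\nu~.
\]
Expanding the products and using the Cauchy--Schwarz inequality gives
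\begin{equation}
\label{bilinear}
\Big\|\sum_nx_ny_n^T-\sum_nx'_n(y'_n)^T\Big\|_t^*\le(6\sqrt\delta+\delta)\,\nu~.
\end{equation}

For a set $S$ of blocks, let $A_S$ and $B_S$ be the corresponding rows of $A$ and $B$.
Define
\[
\theta_S(a)=\frac1d\,\#\{k:(k,h_{a,k})\in S\},\qquad
H(S)=\{a:\theta_S(a)\ge\eta\}~,
\]
and let $Q_S$ be the coordinate projector of $\R^L$ on the complement of $H(S)$. Under
(R2),
\begin{equation}
\label{few}
\#S\le s\quad\Longrightarrow\quad\#H(S)<j~.
\end{equation}
Indeed, $j$ columns indexed in $H(S)$ would together meet at least
$j\eta d-\binom j2\eta d/j>s$ blocks of $S$. The next lemma is proved in Appendix
\ref{app:sub}.

\begin{lemma}
\label{lem:sub}
There is an absolute constant $C_0\ge1$ such that the following holds for $\Lambda$
large enough.
\begin{itemize}
\item[(i)] For each deterministic $L\times L$ matrix $Q$ with $\|Q\|\le1$, we have
$\|AQB^T\|_t\le C_0$ with probability at least $1-N^{-20}$.
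\item[(ii)] With probability at least $1-N^{-20}$, we have
$\|A_SQ_SB_{S'}^T\|\le C_0\sqrt\eta$ for all sets $S,S'$ of at most $t$ blocks.
\end{itemize}
\end{lemma}

We say that $U$ is \emph{regular} if it satisfies (R1), (R2), (R3), the conclusion of (i)
for $Q=Id$, and the conclusion of (ii). This has probability at least $1/2$.

\paragraph{Factors of small cost are close to short combinations of columns.}
Let $\cal Z$ be the set of lists ${\bf z}=(z_n)_{n\le2M}$ of $j$-sparse vectors of $\R^L$
with entries in $N^{-2}\Z$, such that $\sum_n\|z_n\|^2\le2\nu$. This set does not depend
on $U$. Each $z_n$ is described by $j$ positions among $L\le N^2$ and $j$ values among
at most $N^3$, so
\begin{equation}
\label{count}
\#{\cal Z}\le N^{5jL}\le e^{5Ld/\Lambda}~.
\end{equation}
For ${\bf z}\in\cal Z$ we write $D_{\bf z}=r^{-1}Id-\sum_nz_nz_n^T$.

\begin{lemma}
\label{lem:structure}
Suppose that $U$ is regular, and that $r^{-1}UU^T=\sum_{n\le2M}v_nv_n^T$ with
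$\sum_n\|v_n\|_{1,2}^2\le\eta s\nu$. Then there is ${\bf z}\in\cal Z$ such that
$\|AD_{\bf z}B^T\|_t^*\le C\eta^{1/4}\nu$.
\end{lemma}

\begin{proof}
Write $v_n=(x_n,y_n)$ with $x_n,y_n\in\R^\nu$. Then $\sum_nx_ny_n^T=r^{-1}AB^T$. By (R1),
both $\sum_n\|x_n\|^2$ and $\sum_n\|y_n\|^2$ are at most $(1+\eta)\nu$.

We use a decomposition which is standard in compressed sensing \cite{CRT}. Sort the blocks
of $x_n$ by decreasing norm and cut them into groups of $s$. Let $S_n$ be the first group,
and let $\bar x_n$ be the restriction of $x_n$ to $S_n$. The Euclidean norm of each later
group is at most $s^{-1/2}$ times the $\|\cdot\|_{1,2}$ norm of the preceding one. Hence
$\|x_n-\bar x_n\|_*\le\|x_n\|_{1,2}/\sqrt s$. Define $\bar y_n$ from $y_n$ in the same way.
Then
\begin{equation}
\label{tails}
\sum_n\big(\|x_n-\bar x_n\|_*^2+\|y_n-\bar y_n\|_*^2\big)\le\eta\nu~,
\end{equation}
and in particular $\sum_n(\|x_n\|_*^2+\|y_n\|_*^2)\le9\nu$.

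We test against $T=AB^T$, for which $\|T\|_t\le C_0$. By (R3),
$\sum_nx_n^TTy_n=\|T\|_F^2/r\ge(1-3\eta)\nu$. It follows from (\ref{bilinear}) and
(\ref{tails}) that $\sum_n\bar x_n^TT\bar y_n\ge(1-C\sqrt\eta)\nu$. Set
\[
z_n=(Id-Q_{S_n})A^T\bar x_n,\qquad z'_n=(Id-Q_{S_n})B^T\bar y_n~.
\]
These vectors are $j$-sparse by (\ref{few}). We have
\[
\bar x_n^TT\bar y_n=\lb z_n,z'_n\rb+\bar x_n^TAQ_{S_n}B^T\bar y_n~,
\]
and the last term is at most $C_0\sqrt\eta\,\|\bar x_n\|\|\bar y_n\|$ by regularity.
Therefore
\begin{equation}
\label{aligned}
\sum_n\lb z_n,z'_n\rb\ge(1-C\sqrt\eta)\nu~.
\end{equation}

Observe that $\lb\bar x_n,Az_n\rb=\|z_n\|^2$ and $\lb\bar y_n,Bz_n\rb=\lb z_n,z'_n\rb$. The
first identity and (R1) give $\|z_n\|^2\le(1+\eta)\|\bar x_n\|^2$, so
$\sum_n\|z_n\|^2\le2\nu$. The two identities and (R1) give
\[
\|\bar x_n-Az_n\|^2+\|\bar y_n-Bz_n\|^2
\le\|\bar x_n\|^2+\|\bar y_n\|^2-2\lb z_n,z'_n\rb+2\eta\|z_n\|^2~.
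\]
By (\ref{aligned}), the sum over $n$ is at most $C\sqrt\eta\,\nu$. Each of the two vectors
on the left is supported in at most $s+jd\le t$ blocks. Combining with (\ref{tails}), we get
\begin{equation}
\label{close}
\sum_n\big(\|x_n-Az_n\|_*^2+\|y_n-Bz_n\|_*^2\big)\le C\sqrt\eta\,\nu~.
\end{equation}
Round the entries of the $z_n$ towards zero to multiples of $N^{-2}$. The total squared
change is at most $LjN^{-4}\le1$, so by (R1) the bound (\ref{close}) still holds with a
larger $C$. The rounded list belongs to $\cal Z$. Since
$AD_{\bf z}B^T=\sum_nx_ny_n^T-\sum_n(Az_n)(Bz_n)^T$, the lemma follows from
(\ref{bilinear}).
\end{proof}

\paragraph{A fixed list almost never fits.}
The next lemma is where we use the gap between $2M$ and $L$.

\begin{lemma}
\label{lem:fixed}
For each ${\bf z}\in\cal Z$,
\[
\Pr\Big(\text{\rm(R1) holds and }\|AD_{\bf z}B^T\|_t^*\le\frac{\eps\nu}{16C_0}\Big)
\le N^{11}e^{-c\eps^6Ld}~.
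\]
\end{lemma}

\begin{proof}
Write $D=D_{\bf z}$, and let $(e_a)$ be the canonical basis of $\R^L$. The columns on which
the list puts a large weight are indexed by
\[
F=\Big\{a:\sum_nz_n(a)^2>\frac8{\eps r}\Big\}~.
\]
Since $\sum_n\|z_n\|^2\le2\nu$, we have $\#F\le\eps L/4$. Let $Q$ be the orthogonal projector
on the orthogonal complement of all the $z_n$ and all the $e_a$ with $a\in F$. Then
$\tr Q\ge L-2M-\#F\ge\eps L/4$, and hence
\begin{equation}
\label{trace}
\lb Q,D\rb=r^{-1}\tr Q\ge\eps\nu/4~.
\end{equation}

We condition on all the variables which define the columns of $A$ and $B$ indexed by $F$.
We may assume that these columns have norm at most $2$, since otherwise (R1) fails. The
remaining randomness consists of at most $2Ld$ independent pairs $(h,g)$. Let $\cal A$ be
the event of the lemma, viewed in this product space. We construct an event $\cal B$ which
is not too rare and is far from $\cal A$.

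Consider
\[
Y=\lb AQB^T,ADB^T\rb
=\sum_{a,b,a',b'}Q_{ab}D_{a'b'}\lb\alpha_a,\alpha_{a'}\rb\lb\beta_b,\beta_{b'}\rb~.
\]
Only $a,b\notin F$ contribute. For $a\notin F$ and any $a'$, the conditional mean of
$\lb\alpha_a,\alpha_{a'}\rb$ is $1$ if $a=a'$ and $0$ otherwise. The same holds for $B$, which
is independent of $A$. So $E(Y)=\lb Q,D\rb\ge\eps\nu/4$ by (\ref{trace}). Moreover
$|Y|\le\|D\|\|A\|_F^2\|B\|_F^2$ and $\|D\|\le N$, which gives
$E(Y^2)^{1/2}\le16NL^2\le16N^5$. By the Cauchy--Schwarz inequality,
\[
\Pr(Y\ge\eps\nu/8)\ge\frac{(\eps\nu/8)^2}{E(Y^2)}\ge N^{-10}~.
\]
Let $\cal B$ be the event that $Y\ge\eps\nu/8$, that $\|AQB^T\|_t\le C_0$, and that (R1) holds
for vectors supported outside $F$. The last two conditions do not involve the columns indexed
by $F$, and each fails with probability at most $N^{-20}$. Thus
\begin{equation}
\label{eventB}
\Pr({\cal B})\ge N^{-11},\qquad\text{and}\qquad
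\|ADB^T\|_t^*\ge\frac{\eps\nu}{8C_0}\ \text{ on }{\cal B}~.
\end{equation}

Take a point of $\cal A$ and a point of $\cal B$, with matrices $U$ and $U'$. Let $\Delta_a$
be the number of pairs $(h,g)$ of column $a$ in which they differ, and let
$\Delta=\sum_a\Delta_a$. We have $\Delta_a=0$ for $a\in F$. If $z$ is $j$-sparse, then
$(U-U')z$ is the contribution of the changed pairs to $Uz$, minus their contribution to
$U'z$. Apply (R1) to each of these two contributions, block by block. This only involves
vectors supported outside $F$, and gives
\[
\|(U-U')z\|^2\le\frac{4(1+\eta)}d\sum_a\Delta_a\,z(a)^2~.
\]
Let $\delta=40\Delta/(\eps Ld)$. The definition of $F$ implies
\[
\sum_n\|(U-U')z_n\|^2\le\delta\nu
\qquad\text{and}\qquad
\sum_a\|(U-U')\,r^{-1/2}e_a\|^2\le\delta\nu~.
\]
For a $j$-sparse $z$, the vectors $Az$, $Bz$, $(A-A')z$ and $(B-B')z$ are each supported in at
most $2jd=t$ blocks. By (R1), both $\sum_n\|Uz_n\|^2$ and $\sum_a\|Ue_a\|^2/r$ are at most
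$9\nu$. We can thus apply (\ref{bilinear}) to the family $(z_n)$ and to the family
$(r^{-1/2}e_a)$. With (\ref{eventB}), this gives
\[
\frac{\eps\nu}{16C_0}\le\|ADB^T-A'D(B')^T\|_t^*\le2(6\sqrt\delta+\delta)\,\nu~.
\]
Hence $\delta\ge c\eps^2$, and so $\Delta\ge c\eps^3Ld$. It follows from (\ref{hamming}) and
(\ref{eventB}) that $\Pr({\cal A})\le N^{11}e^{-c\eps^6Ld}$. This bound does not depend on the
variables on which we conditioned, which proves the lemma.
\end{proof}

We can now prove Proposition \ref{prop}. Choose $\eta$ so that the factor $C\eta^{1/4}$ of Lemma
\ref{lem:structure} is at most $\eps/(16C_0)$. By (\ref{count}), the probability that the event
of Lemma \ref{lem:fixed} occurs for some ${\bf z}\in\cal Z$ is at most
\[
N^{11}\exp\big(5Ld/\Lambda-c\eps^6Ld\big)~,
\]
which is less than $1/2$ for $\Lambda$ large. There is therefore a regular $U$ for which it
occurs for no ${\bf z}\in\cal Z$. By Lemma \ref{lem:structure}, this $U$ satisfies the
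proposition.

\section{Proof of Lemma \protect\ref{lem:sub}}
\label{app:sub}

We need a bound for Gaussian matrices with no logarithmic factor. It follows from a comparison
argument of Chevet--Gordon type, close to the one used by van Handel \cite{vH}.

\begin{lemma}
\label{lem:gauss}
Let $R_1,\dots,R_t$ be matrices of the same size with $L$ columns. Let
$\Gamma_1,\dots,\Gamma_t$ be independent $L\times d$ matrices with independent
${\cal N}(0,1/d)$ entries. If $\log t\le d$ and $u\ge t$, then with probability at least
$1-e^{-u}$,
\[
\big\|[R_1\Gamma_1,\dots,R_t\Gamma_t]\big\|\le
C\Big(\Big\|\sum_iR_iR_i^T\Big\|^{1/2}+\frac{\max_i\|R_i\|_F}{\sqrt d}
+\sqrt{\frac ud}\,\max_i\|R_i\|\Big)~.
\]
\end{lemma}

\begin{proof}
Call $Z$ the left-hand side. Then $\sqrt d\,Z$ is the supremum of
$\sum_i\lb R_i^Tx,\sqrt d\,\Gamma_iy_i\rb$ over unit vectors $x$ and $y=(y_i)_{i\le t}$. We
compare this Gaussian process with
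\[
\sum_i\|y_i\|\,\lb R_i^Tx,\xi_i\rb+\sum_i\|R_i^Tx\|\,\lb y_i,\zeta_i\rb~,
\]
where $\xi_i\in\R^L$ and $\zeta_i\in\R^d$ are independent standard Gaussian vectors. The
increments of the second process have a larger variance, because for all vectors $a,a',b,b'$,
\begin{multline*}
\big\|\,\|b\|a-\|b'\|a'\big\|^2+\big\|\,\|a\|b-\|a'\|b'\big\|^2-\|ab^T-a'(b')^T\|_F^2\\
=\big(\|a\|\|b\|-\|a'\|\|b'\|\big)^2
+2\big(\|a\|\|a'\|-\lb a,a'\rb\big)\big(\|b\|\|b'\|-\lb b,b'\rb\big)\ge0~.
\end{multline*}
By the Sudakov--Fernique inequality \cite{BLM}, it also has a larger expected supremum. Thus
\[
\sqrt d\,E(Z)\le E\Big(\sup_{\|\lambda\|=1}\Big\|\sum_i\lambda_iR_i\xi_i\Big\|\Big)
+\Big\|\sum_iR_iR_i^T\Big\|^{1/2}E\big(\max_i\|\zeta_i\|\big)~.
\]
The last expectation is at most $\sqrt d+\sqrt{2\log t}\le C\sqrt d$. For a fixed unit vector
$\lambda\in\R^t$, the variable $\|\sum_i\lambda_iR_i\xi_i\|$ has mean at most $\max_i\|R_i\|_F$
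and Lipschitz constant at most $\max_i\|R_i\|$. Gaussian concentration on a $1/2$-net of at most
$5^t$ points bounds the first expectation by $2\max_i\|R_i\|_F+C\sqrt t\max_i\|R_i\|$. Finally,
$Z$ is a Lipschitz function of the standard Gaussian entries of the $\sqrt d\,\Gamma_i$, with
constant $d^{-1/2}\max_i\|R_i\|$. Gaussian concentration gives the result.
\end{proof}

We now prove Lemma \ref{lem:sub}. For a block $i=(k,p)$, let $P_i$ be the coordinate projector of
$\R^L$ on $\{a:h_{a,k}=p\}$. The matrix $\Theta_S=d^{-1}\sum_{i\in S}P_i$ is diagonal, with
entries $\theta_S(a)\in[0,1]$. Define $\tilde P_i$ and $\tilde\Theta_S$ in the same way from $B$.

Fix a deterministic $Q$ with $\|Q\|\le1$. We first show that, with probability at least
$1-N^{-21}$ over the variables $h$ of $A$ and $B$,
\begin{equation}
\label{spread}
\|P_iQ\tilde P_{i'}\|_F^2\le4\eta d^2/j\qquad\text{for all }i,i'~.
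\end{equation}
By Chernoff's bound, $\tr P_i\le2L/q$ except with probability $e^{-rd^2/3}$. Fix such a $P_i$. The
weights $w_b=\|P_iQe_b\|^2$ lie in $[0,1]$ and their sum is at most $2L/q$. The left-hand side of
(\ref{spread}) is obtained by keeping each $w_b$ independently with probability $1/q$. Its mean is
at most $2L/q^2=2rd^2/q\le2\eta d^2/j$, so it exceeds $4\eta d^2/j$ with probability at most
$e^{-2\eta d^2/(3j)}$. A union bound over fewer than $N^2$ pairs $(i,i')$ proves the claim. If
(\ref{spread}) holds for $Q=Id$, then it also holds for every $Q_S$.

Now condition on all the variables $h$. Fix two sets $S,S'$ of at most $t$ blocks, and a matrix $Q$
of norm at most $1$ which satisfies (\ref{spread}). This matrix may depend on $S$ and on the
variables $h$. Let $\rho=\|\Theta_S^{1/2}Q\|$ and $u=\eta d^2$. We claim that
\begin{equation}
\label{claim}
\|A_SQB_{S'}^T\|\le C(\rho+\sqrt\eta)
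\quad\text{with probability at least }1-(2t+2)e^{-u}~.
\end{equation}
The blocks of rows of $A$ and $B$ are distributed as $d^{-1/2}\Gamma_i^TP_i$ and
$d^{-1/2}\tilde\Gamma_i^T\tilde P_i$, with independent Gaussian matrices as in Lemma
\ref{lem:gauss}. The conditions $\log t\le d$ and $u\ge t$ hold for $\Lambda$ large.

Let $\Xi$ be either $\tilde\Theta_{S'}$ or one of the $\tilde P_{i'}$ with $i'\in S'$. In each case
$0\le\Xi\le Id$, and (\ref{spread}) gives $\|P_iQ\Xi^{1/2}\|_F^2\le8\eta d^2$. The transpose of
$A_SQ\Xi^{1/2}$ is $[R_i\Gamma_i]_{i\in S}$ with $R_i=d^{-1/2}\Xi^{1/2}Q^TP_i$. These matrices
satisfy
\[
\Big\|\sum_{i\in S}R_iR_i^T\Big\|\le\rho^2,\qquad
\|R_i\|_F^2\le8\eta d,\qquad\|R_i\|^2\le1/d~.
\]
Lemma \ref{lem:gauss} shows that, except with probability $(t+1)e^{-u}$,
\begin{equation}
\label{inner}
\|A_SQ\Xi^{1/2}\|\le C(\rho+\sqrt\eta)\qquad\text{for all these }\Xi~.
\end{equation}
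The variable $\|A_SQ\tilde P_{i'}\|_F$ has second moment
$d^{-1}\sum_{i\in S}\|P_iQ\tilde P_{i'}\|_F^2\le8\eta d^2$, and is a $d^{-1}$-Lipschitz function of
standard Gaussian variables. So, except with probability $te^{-u}$,
\begin{equation}
\label{frob}
\|A_SQ\tilde P_{i'}\|_F\le C\sqrt\eta\,d\qquad\text{for all }i'\in S'~.
\end{equation}
Condition on a matrix $A$ satisfying (\ref{inner}) and (\ref{frob}). Then
$A_SQB_{S'}^T=[\tilde R_{i'}\tilde\Gamma_{i'}]_{i'\in S'}$ with
$\tilde R_{i'}=d^{-1/2}A_SQ\tilde P_{i'}$, and
\[
\Big\|\sum_{i'\in S'}\tilde R_{i'}\tilde R_{i'}^T\Big\|^{1/2}\le C(\rho+\sqrt\eta),\qquad
\|\tilde R_{i'}\|_F\le C\sqrt{\eta d},\qquad
\|\tilde R_{i'}\|\le\frac{C(\rho+\sqrt\eta)}{\sqrt d}~.
\]
A second application of Lemma \ref{lem:gauss} proves (\ref{claim}).

There are at most $N^{2t}=e^{4jd\log N}$ pairs $(S,S')$, and $u\ge\eta\Lambda jd\log N$. For
$\Lambda$ large, (\ref{claim}) thus holds for all pairs at once, except with probability $N^{-21}$.
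For a deterministic $Q$ we have $\rho\le1$, which proves (i). For $Q=Q_S$ we have
$\rho\le\sqrt\eta$, which proves (ii).

\section{Proof of Corollary \protect\ref{cor}}
\label{app:cor}

Apply Theorem \ref{th:lower} with $\eps=1$ and $N=\lfloor P/4\rfloor$, taking $X$ uniform over
$P'\le P$ examples. Let $Z$ be the $P'\times N$ matrix whose rows are these examples, and let
$K=ZZ^T$. Suppose that $K=\sum_{n\le M}w_nw_n^*$. Since $M\ge N$, the matrix with columns $w_n$
can be written $Z\Psi$ with $\Psi\in\C^{N\times M}$ and $\Psi\Psi^*=Id$. Then $W=\Psi^T$ is a layer
of width $M$, and
\[
\sum_n\|w_n\|_1^2=(P')^2J(W)\ge(P')^2J_M(X)~.
\]
Conversely, for any layer $W$, the vectors $Z\psi_n$ given by (\ref{real}) factorize $K$ with a cost
at most $(P')^2J(W)$. Hence $\gamma_+(K)\le(P')^2J_\infty(X)$, and (\ref{lower}) gives
$\gamma_M(K)\ge c\,\tau^{-1}\gamma_+(K)$. Adding zero rows and columns brings $K$ to size $P$
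without changing either side.

\end{document}
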